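# Finite-Time Error Bounds for Linear Stochastic Approximation via a Look-Ahead Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Srikant and Ying on the mean-square error of constant step-size linear stochastic approximation with Markovian noise. The proof adds to the current iterate the next $\tau$ updates, all evaluated at that iterate, where $\tau$ is the mixing time. An exact identity shows that the resulting sequence is driven by a sample that has already mixed, so the one-step drift calculation for independent noise applies to it. No multi-step growth estimate, boundedness induction, blocking or Poisson equation is needed. We obtain: (i) the original bound, with smaller constants, for a wider range of step-sizes, and from time zero; (ii) Gaussian-type bounds on higher moments, without induction on the order; and (iii) the corresponding guarantees for unprojected TD learning.

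## 1. Introduction

Temporal difference (TD) learning (Sutton, 1988) estimates the value function of a policy from one trajectory of a Markov chain. With linear function approximation, it is a linear stochastic approximation algorithm. Its finite-time analysis faces two obstacles: each sample is correlated with the iterate it updates, and the noise grows with the iterate, which need not stay bounded.

Tsitsiklis and Van Roy (1997) proved asymptotic convergence, and Bhandari et al. (2018) obtained finite-time bounds under Markovian sampling for a projected algorithm. Srikant and Ying (2019, Theorem 7) removed the projection, for any linear recursion with a Hurwitz mean matrix. They condition on time $k-\tau$. This requires a discrete Grönwall estimate over $\tau$ steps, a reversed form of that estimate, a term-by-term comparison of the drift at the two times, and a separate treatment of the first $\tau$ steps.

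Several other approaches are now available; Chen and Maguluri (2026) survey the area. The simplest previous argument we know is that of Mitra (2024), presented for TD(0). It bounds the first $\tau$ iterates by a Grönwall estimate, proves mean-square boundedness by strong induction, and derives the rate in a second pass. Its steady-state term grows with the initial error, unlike that of Srikant and Ying. A second approach solves a Poisson equation and splits the noise into martingale, telescoping and remainder terms (Benveniste et al., 1990; Haque et al., 2024; Agrawal et al., 2024). It can remove the logarithmic factor due to the mixing time, which we do not attempt. Further approaches use sums of a Lyapunov function over future iterates (Wang et al., 2019), Markov jump linear systems (Hu and Syed, 2019), or blocked products of random matrices (Durmus et al., 2021, 2022).

Our first contribution is a proof that never estimates the motion of the iterates over more than one step. A single algebraic identity, equation (7) below, handles the dependence in the noise. What remains is to expand a quadratic form and sum a geometric series.

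The idea has close precedents. Duchi et al. (2012) shift the sample index by a mixing time, and pay for the shift with one-step differences, in their analysis of mirror descent with bounded subgradients. The perturbed state and perturbed Lyapunov function methods (Kushner and Yin, 2003) add conditional expectations of future noise. Auxiliary iterates are also used for asynchronous methods (Mania et al., 2017) and for contractive recursions with martingale noise (Chandak, 2026). Our contribution is the choice of perturbation: a finite sum of future updates that is neither centered nor conditioned. We are not aware of an earlier proof of the theorem based on it. The Lyapunov function is the one used by Srikant and Ying.

Our second contribution is to apply the same identity to higher moments, each of which is bounded by a single drift inequality.

Section 2 gives the model and the complete proof of the mean-square bound, and states the higher-moment bound. Section 3 covers TD learning, and Section 4 concludes. The appendices concern higher moments only.

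## 2. Linear Stochastic Approximation with Markov Noise

Let $\{X_k\}$ be a time-homogeneous Markov chain on a state space $\mathcal S$. For a deterministic $\Theta_0\in\mathbb R^d$ and a step-size $\epsilon>0$, we study

$$\Theta_{k+1}=\Theta_k+\epsilon f_k(\Theta_k),\qquad f_k(\theta)=A(X_k)\theta+b(X_k).\tag{1}$$

The goal is to bound the distance from $\Theta_k$ to the origin, which is the equilibrium of the mean ODE $\dot\theta=\bar A\theta$.

### 2.1. Notation, Assumptions, and Key Ideas

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The assumptions are those of Srikant and Ying (2019).

- **Assumption 1:** $E[A(X_k)]\to\bar A$ and $E[b(X_k)]\to0$. The mixing time is an integer $\tau\ge1$ such that, for all $i\in\mathcal S$ and $k\ge\tau$,
$$\|E[A(X_k)\mid X_0=i]-\bar A\|\le\epsilon,\qquad \|E[b(X_k)\mid X_0=i]\|\le\epsilon.\tag{2}$$

- **Assumption 2:** $\sup_i\|A(i)\|\le1$ and $b_{\max}=\sup_i\|b(i)\|<\infty$. In particular, $\|\bar A\|\le1$.

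- **Assumption 3:** $\bar A$ is Hurwitz. We let $P$ be the symmetric positive definite solution of
$$\bar A^\top P+P\bar A=-I,\tag{3}$$
and denote its extreme eigenvalues by $\gamma_{\min}$ and $\gamma_{\max}$.

**Remark 1.** Srikant and Ying also assume $\tau=O(\log\frac1\epsilon)$. We do not need this, and we use (2) only at $k=\tau$.

**Remark 2.** We always have $\gamma_{\max}\ge\gamma_{\min}\ge\frac12$. Indeed, if $v$ is a unit eigenvector of $P$ for $\gamma_{\min}$, then (3) gives $1=-2\gamma_{\min}v^\top\bar Av\le2\gamma_{\min}$.

Let $W(\theta)=\theta^\top P\theta$ and $\mathcal F_k=\sigma(X_0,\dots,X_k)$, and abbreviate

$$\gamma=\gamma_{\max},\qquad \eta=\epsilon\tau,\qquad \rho=1-\frac{0.9\epsilon}{\gamma},\qquad \beta=\max\{1,b_{\max}\},\qquad R_k=\|\Theta_k\|+\beta.$$

Both $\Theta_k$ and $R_k$ are $\mathcal F_k$-measurable, and $\|f_j(\Theta_k)\|\le R_k$ for all $j$ and $k$. For fixed $k$, the iterate $\Theta_k$ is a bounded random vector, so all expectations below are finite.

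To motivate the proof, suppose the algorithm moved in the direction $f_{k+\tau}(\Theta_k)$ instead of $f_k(\Theta_k)$. Given $\mathcal F_k$, this direction has mean close to $\bar A\Theta_k$, and the analysis would be the same as for independent samples. We therefore look for a sequence near $\Theta_k$ that moves in this way. Define the *look-ahead iterate*

$$Y_k=\Theta_k+\epsilon\sum_{j=k}^{k+\tau-1}f_j(\Theta_k).\tag{4}$$

When $k$ increases by one, the term $\epsilon f_k(\Theta_k)$ leaves the sum. This is exactly the step that the algorithm takes, so the two cancel. The term that enters the sum uses $X_{k+\tau}$, as desired.

The vector $Y_k$ depends on future samples and appears only in the analysis. We never take it out of a conditional expectation.

### 2.2. Finite-Time Bounds on the Mean-Square Error

The first lemma makes the cancellation precise.

**Lemma 3.** *Suppose $\eta\le1$, and write $Y_{k+1}=Y_k+\epsilon G_k$. For every $k\ge0$,*

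$$\|Y_k-\Theta_k\|\le\eta R_k,\qquad \big|\|Y_k\|^2-\|\Theta_k\|^2\big|\le3\eta R_k^2,\tag{5}$$

$$\|G_k\|\le2R_k,\qquad \|E[G_k\mid\mathcal F_k]-\bar A\Theta_k\|\le2\eta R_k.\tag{6}$$

**Proof.** The sum in (4) has $\tau$ terms of norm at most $R_k$, which gives the first bound in (5). The second follows because $\|Y_k\|+\|\Theta_k\|\le3R_k$. Subtracting (4) at consecutive times and using (1) gives

$$G_k=f_{k+\tau}(\Theta_k)+\sum_{j=k+1}^{k+\tau}A(X_j)(\Theta_{k+1}-\Theta_k).\tag{7}$$

The sum has norm at most $\tau\cdot\epsilon R_k=\eta R_k$. The first term has norm at most $R_k$. By the Markov property and (2), its conditional mean given $\mathcal F_k$ is within $\epsilon(\|\Theta_k\|+1)\le\eta R_k$ of $\bar A\Theta_k$. This proves (6). ∎

Next we compute the drift of $W$ along $\{Y_k\}$. By Remark 2, the step-size condition below implies $\epsilon\le\eta\le1/180$ and $0<\rho<1$.

**Lemma 4.** *If $\gamma\eta\le1/360$, then for every $k\ge0$,*

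$$E[W(Y_{k+1})]\le\rho\,E[W(Y_k)]+36\,\epsilon\gamma\eta\beta^2.$$

**Proof.** Expanding the quadratic form,

$$W(Y_{k+1})-W(Y_k)=2\epsilon\,\Theta_k^\top PG_k+2\epsilon\,(Y_k-\Theta_k)^\top PG_k+\epsilon^2G_k^\top PG_k.$$

By Lemma 3, each of the last two terms is at most $4\epsilon\gamma\eta R_k^2$. For the first term, (6) and (3) give

$$E[2\Theta_k^\top PG_k\mid\mathcal F_k]\le-\|\Theta_k\|^2+4\gamma\eta R_k^2.\tag{8}$$

Also, by (5) and $\gamma\ge\frac12$,

$$(1-\rho)W(Y_k)\le0.9\epsilon\|Y_k\|^2\le0.9\epsilon\|\Theta_k\|^2+6\epsilon\gamma\eta R_k^2.$$

Taking expectations and adding,

$$E[W(Y_{k+1})]-\rho\,E[W(Y_k)]\le\epsilon\,E\big[-0.1\|\Theta_k\|^2+18\gamma\eta R_k^2\big].$$

The claim follows from $R_k^2\le2\|\Theta_k\|^2+2\beta^2$ and $36\gamma\eta\le0.1$. ∎

**Theorem 5.** *Under Assumptions 1–3, if $\gamma_{\max}\epsilon\tau\le1/360$, then for every $k\ge0$,*

$$E[\|\Theta_k\|^2]\le\frac{\gamma_{\max}}{\gamma_{\min}}\left(1.1\Big(1-\frac{0.9\epsilon}{\gamma_{\max}}\Big)^k\|\Theta_0\|^2+67\,\gamma_{\max}\beta^2\,\epsilon\tau\right).$$

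**Proof.** Iterating Lemma 4 and using $\gamma_{\min}\|y\|^2\le W(y)\le\gamma\|y\|^2$, we obtain

$$E[\|Y_k\|^2]\le\frac{\gamma}{\gamma_{\min}}\big(\rho^kE[\|Y_0\|^2]+40\gamma\eta\beta^2\big).$$

Since $6\eta\le12\gamma\eta\le\frac1{30}$, (5) shows that $\|Y_j\|^2$ and $\|\Theta_j\|^2$ differ by at most $\frac1{30}\|\Theta_j\|^2+12\gamma\eta\beta^2$. Using this at $j=0$ and $j=k$ yields

$$\tfrac{29}{30}E[\|\Theta_k\|^2]\le\frac{\gamma}{\gamma_{\min}}\Big(\tfrac{31}{30}\rho^k\|\Theta_0\|^2+(12+40+12)\gamma\eta\beta^2\Big).$$

Multiplying by $30/29$ completes the proof. ∎

Theorem 5 contains the original result with its stated constants.

**Corollary 6** (Srikant and Ying, 2019, Theorem 7). *Let*

$$\kappa_1=62\gamma_{\max}(1+b_{\max}),\qquad \tilde\kappa_2=110\gamma_{\max}(1+b_{\max})^3+2\gamma_{\max}b_{\max}^2.$$

*If $\kappa_1\epsilon\tau+\epsilon\gamma_{\max}\le0.05$, then for every $k\ge\tau$,*

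$$E[\|\Theta_k\|^2]\le\frac{\gamma_{\max}}{\gamma_{\min}}\Big(1-\frac{0.9\epsilon}{\gamma_{\max}}\Big)^{k-\tau}\big(1.5\|\Theta_0\|+0.5b_{\max}\big)^2+\frac{\tilde\kappa_2\gamma_{\max}}{0.9\gamma_{\min}}\epsilon\tau.$$

**Proof.** The hypothesis gives $\gamma\eta\le1/1240$, so Theorem 5 applies. Moreover, $1.1\rho^k\le1.5^2\rho^{k-\tau}$ and $67\gamma\beta^2\le\tilde\kappa_2$. ∎

**Remark 7.** By Theorem 5, the mean-square error is $O(\epsilon\tau)$ after $O(\frac1\epsilon\log\frac1\epsilon)$ samples. The steady-state constant is quadratic in $b_{\max}$ rather than cubic, and the step-size condition involves $b$ only through $\tau$.

### 2.3. Finite-Time Bounds on the Higher Moments

Lemma 3 does not involve $W$, so it can be combined with other Lyapunov functions. Using $(W+s)^n$ for a suitable constant $s$ gives the following result, which is proved in Appendix A.

**Theorem 8.** *Under Assumptions 1–3, let $n\ge1$ be an integer with $n\gamma_{\max}\epsilon\tau\le1/360$. Then for every $k\ge0$,*

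$$E[\|\Theta_k\|^{2n}]\le4\Big(\frac{\gamma_{\max}}{\gamma_{\min}}\Big)^n\Big(e^{-\epsilon k/(8\gamma_{\max})}\|\Theta_0\|^2+1040\,n\gamma_{\max}\beta^2\epsilon\tau\Big)^n.\tag{9}$$

*In particular, with $c=12000\,\gamma_{\max}^2\beta^2/\gamma_{\min}$,*

$$E[\|\Theta_k\|^{2n}]\le(2n-1)!!\,(c\tau\epsilon)^n\qquad\text{for all }k\ge\frac{8\gamma_{\max}}{\epsilon}\log\frac{1+\|\Theta_0\|^2}{\epsilon}.\tag{10}$$

**Remark 9.** Inequality (10) is the Gaussian moment bound of Srikant and Ying (2019, Theorem 9), here with a waiting time that does not depend on $n$. Both results concern $n=O(1/(\epsilon\tau))$, but the constants in the range differ. Their statement, in the version cited, allows

$$\epsilon\tau n\le\frac1{4\sqrt{\gamma_{\min}}}\Big(\frac1{\gamma_{\min}}+b_{\max}\Big).\tag{11}$$

This appears to be a misprint, since their proof uses a threshold that decreases with $b_{\max}$. We do not claim the range (11), and Appendix B shows that the bound can fail within it.

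## 3. TD Learning

Let $\{Z_k\}$ be a finite, irreducible and aperiodic Markov chain with reward function $r$ and discount factor $\alpha\in[0,1)$. Its value function is approximated by $\phi^\top(i)w$, where the feature vectors $\phi(i)$ span $\mathbb R^d$. Let $\phi_{\max}=\max_i\|\phi(i)\|$. The reductions below are standard (Srikant and Ying, 2019, Section 3).

### 3.1. TD(0)

Set $X_k=(Z_k,Z_{k+1})$ and $\varphi_k=\phi(Z_k)$. The algorithm is

$$w_{k+1}=w_k+\epsilon\big(A(X_k)w_k+r(Z_k)\varphi_k\big),\qquad A(X_k)=\varphi_k\big(\alpha\phi(Z_{k+1})-\phi(Z_k)\big)^\top.\tag{12}$$

Tsitsiklis and Van Roy (1997) show that the steady-state mean $\bar A$ satisfies $\theta^\top\bar A\theta<0$ for all $\theta\ne0$. This gives Assumption 3.

Let $w^*$ be the zero of the steady-state mean update. Then $\Theta_k=w_k-w^*$ satisfies (1) with $b(X_k)=A(X_k)w^*+r(Z_k)\varphi_k$. Assumption 2 holds once the features are scaled so that $(1+\alpha)\phi_{\max}^2\le1$. Geometric mixing of $\{Z_k\}$ gives Assumption 1 with $\tau=O(\log\frac1\epsilon)$. Theorems 5 and 8 therefore apply to $w_k-w^*$.

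### 3.2. TD($\lambda$)

For $\lambda\in[0,1]$, use (12) with the trace $\varphi_k=\alpha\lambda\varphi_{k-1}+\phi(Z_k)$ and the chain $X_k=(Z_k,Z_{k+1},\varphi_k)$. We restrict the trace to the invariant ball of radius $\phi_{\max}/(1-\alpha\lambda)$. Assumption 2 then holds when $(1+\alpha)\phi_{\max}^2\le1-\alpha\lambda$. The negative definiteness result of Tsitsiklis and Van Roy also covers this case.

For Assumption 1, the initial trace and the states before time $k/2$ contribute $O((\alpha\lambda)^{k/2})$ to $\varphi_k$. The joint law of the later states is geometrically close to the stationary one, uniformly in $X_0$. Hence $\tau=O(\log\frac1\epsilon)$, and both theorems apply again.

## 4. Conclusions

We proved the mean-square bound of Srikant and Ying by evaluating their Lyapunov function at a look-ahead iterate. Identity (7) replaces the multi-step estimates of the original proof, and one drift inequality gives both stability and the rate. The resulting bound holds from time zero and has smaller constants. The same identity yields Gaussian-type bounds for moments of order up to a constant multiple of $1/(\epsilon\tau)$.

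## Appendix A. Proof of Theorem 8

Let $q=n\gamma\eta\le1/360$ and $s=208\gamma q\beta^2$. Define

$$U(y)=W(y)+s,\qquad V(y)=U(y)^n,\qquad U_k=U(\Theta_k).$$

### A.1. Bounding the variation of $U$

Let $B_k$ be the closed ball of radius $3\eta R_k$ about $\Theta_k$. By Lemma 3, it contains $Y_k$ and $Y_{k+1}$. The function $\sqrt{U(y)}$ is the norm of $(P^{1/2}y,\sqrt s)$, so it is $\sqrt\gamma$-Lipschitz. By Remark 2,

$$(4n\cdot3\sqrt\gamma\,\eta R_k)^2=\frac{144q^2R_k^2}{\gamma}\le576q^2(\|\Theta_k\|^2+\beta^2)\le\tfrac12\|\Theta_k\|^2+104q\beta^2\le U_k.$$

Thus $|\sqrt{U(y)}-\sqrt{U_k}|\le\sqrt{U_k}/(4n)$ on $B_k$. Since $(1-\frac1{4n})^{2n}\ge\frac12$ and $(1+\frac1{4n})^{2n}\le2$, it follows that

$$\tfrac12U_k^m\le U(y)^m\le2U_k^m\qquad\text{for }y\in B_k\text{ and }0\le m\le n.\tag{13}$$

### A.2. Bounding the drift

The derivatives of $V$ are

$$\nabla V(y)=2nU(y)^{n-1}Py,\qquad \nabla^2V(y)=2nU(y)^{n-1}P+4n(n-1)U(y)^{n-2}Pyy^\top P.$$

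From $\|Py\|^2\le\gamma U(y)$ and (13), we get $\|\nabla^2V\|\le8n^2\gamma U_k^{n-1}$ on $B_k$. The mean value theorem and $\|G_k\|\le2R_k$ then give

$$V(Y_{k+1})-V(Y_k)\le\epsilon\,\nabla V(\Theta_k)^\top G_k+\epsilon\cdot8n^2\gamma U_k^{n-1}\cdot3\eta R_k\cdot2R_k.$$

Because $U_k$ is $\mathcal F_k$-measurable, we can apply (8) to the first term, which yields

$$E[V(Y_{k+1})-V(Y_k)]\le\epsilon n\,E\big[U_k^{n-1}(-\|\Theta_k\|^2+52qR_k^2)\big].$$

Since $104q\le\frac12$,

$$-\|\Theta_k\|^2+52qR_k^2\le-\tfrac12\|\Theta_k\|^2+\frac s{2\gamma}\le\frac{4s-2U_k}{4\gamma}.$$

Considering the cases $U_k\le4s$ and $U_k>4s$ shows that $U_k^{n-1}(4s-U_k)\le(4s)^n$. Also, $U_k^n\ge V(Y_k)/2$ by (13). Therefore

$$E[V(Y_{k+1})]\le\Big(1-\frac{\epsilon n}{8\gamma}\Big)E[V(Y_k)]+\frac{\epsilon n}{4\gamma}(4s)^n.\tag{14}$$

### A.3. Higher moment bounds

We have $\epsilon n/(8\gamma)\le q/2<1$. Iterating (14) and applying (13) at times $0$ and $k$ gives

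$$E[U_k^n]\le4e^{-\epsilon nk/(8\gamma)}U_0^n+4(4s)^n\le4\big(e^{-\epsilon k/(8\gamma)}\gamma\|\Theta_0\|^2+5s\big)^n.$$

As $U_k\ge\gamma_{\min}\|\Theta_k\|^2$, this proves (9).

For $k$ as in (10), we have $e^{-\epsilon k/(8\gamma)}\|\Theta_0\|^2\le\epsilon\le2n\gamma\beta^2\eta$. Then (10) follows from (9), because $4n^n\le(4e)^nn!\le(4e)^n(2n-1)!!$ and $4e\cdot1042\le12000$. ∎

## Appendix B. Example showing that the range (11) is too large

Let $d=1$, $\Theta_0=1$, $\epsilon=10^{-5}$ and $n=2\cdot10^5$. Take the $X_k$ to be i.i.d., with $A(X_k)$ uniform on $\{-1,\frac12\}$ and, independently, $b(X_k)$ uniform on $\{-12,12\}$.

Then $\bar A=-\frac14$, $P=2$ and $\tau=1$. The step-size condition of Corollary 6 holds, since $1614\epsilon\le0.05$. So does (11), since $2\le12.5/(4\sqrt2)$. However, Jensen's inequality applied to $b(X_k)$, followed by Bernoulli's inequality, gives

$$E[\Theta_{k+1}^{2n}]\ge E[(1+\epsilon A(X_k))^{2n}]\,E[\Theta_k^{2n}]\ge\tfrac12\big(1+\tfrac\epsilon2\big)^{2n}E[\Theta_k^{2n}]\ge\tfrac32E[\Theta_k^{2n}].$$

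Hence $E[\Theta_k^{2n}]\to\infty$ as $k\to\infty$.
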